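# Lower Bounds for Cross-Validated Local Linear Estimation of Conditional Central Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional central moment can be estimated by smoothing powers of the residuals from a mean estimate with a small bandwidth $h_1$. We show that choosing the second bandwidth by generalized cross-validation (GCV), or by $V$-fold cross-validation with both stages refitted, can raise the average squared error from order $n^{-4/5}$ to order $(nh_1)^{-1}$. We assume smooth curves, errors with moments of all orders, and $h_1$ between $n^{-3/5}$ and $n^{-1/5}$ with polynomial margins. For a nonlinear third moment curve, a uniform design and the Epanechnikov kernel, the sharp kurtosis threshold for this failure is $3$ for $V$-fold cross-validation and $(3\sqrt{15}-9)/2$ for GCV. For each order $k\ge3$, every smooth, Fisher consistent $V$-fold score with positive curvature that uses only the two fitted curves fails for some bounded errors. A score that uses a third curve is asymptotically optimal for nonlinear targets with nondegenerate variance.

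**Keywords:** Bandwidth selection, conditional central moment, cross-validation, kurtosis, lower bound, undersmoothing.

**AMS Subject Classification:** 62G08, 62G20.

## §1. Introduction

Smoothing transformed residuals is a standard way to estimate features of a conditional distribution. For the variance, estimating the mean has no first order effect (Fan and Yao (1998)). For the third central moment it does. Fang and Yu (2011) therefore undersmoothed the mean, obtained the rate $n^{-4/5}$ for a nonrandom second bandwidth, and recommended GCV for choosing that bandwidth. They also suggested the same estimator for higher moments. We ask whether their rate extends to a cross-validated bandwidth.

With observed responses and independent errors, cross-validation is asymptotically optimal (Härdle and Marron (1985); Härdle, Hall and Marron (1988)). It can break down under serial correlation (Altman (1990); Hart (1991); Chu and Marron (1991)), and that work is the closest precedent for our analysis of GCV. When the loss contains an estimated nuisance function, oracle inequalities carry a remainder for the nuisance error (van der Laan and Dudoit (2003)), which orthogonal losses reduce (Foster and Syrgkanis (2023)). Such upper bounds do not say whether the remainder is really incurred when undersmoothing already protects the candidate estimators. Recently, Jia (2026) proved that an identifiable loss minimizer which determines the $k$-th central moment needs $k$ coordinates. That population result does not decide our question, because a validation score has to identify the moment only at the true mean, and squared error does so.

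We prove that the rate does not extend. For independent data from simple models, cross-validation selects a bandwidth of order $h_1$, and the final estimator is as inaccurate as the undersmoothed mean. With the $h_1$ recommended by Fang and Yu, the error has order $n^{-3/5}$. For the Epanechnikov kernel we find the exact boundary of this failure and the exact loss of efficiency on the other side of it. We then prove the lower bound for every regular validation score of the two fitted curves, and show that one more curve removes it. We know of no earlier lower bound of this kind. The analysis also corrects the variance formula of Fang and Yu.

Section 2 defines the estimator and the selectors. Section 3 gives the error of the estimator, and Section 4 contains the main results. Examples follow in Section 5, and the proofs are in the Appendix.

## §2. Model and Estimator

Let $(U_i,X_i)$, $i=1,\dots,n$, be independent copies of $(U,X)$, with $U\in[0,1]$. Put
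$$m(u)=\mathsf E(X|U=u),\qquad \epsilon=X-m(U),\qquad \gamma_j(u)=\mathsf E(\epsilon^j|U=u),\qquad \sigma^2=\gamma_2 .$$
The target is $\gamma_k$ for a fixed integer $k\ge2$.

Let $w_l^b(u)$ be the weight of observation $l$ in the local linear fit at $u$ with kernel $K$ and bandwidth $b$. The estimator in (2.5)–(2.6) of Fang and Yu (2011), with a general power, is
$$\widehat m(u)=\sum_l w_l^{h_1}(u)X_l,\qquad \widehat\gamma_k(u;h)=\sum_l w_l^{h}(u)[X_l-\widehat m(U_l)]^k. \tag{2.1}$$
We measure its error by
$$\mathrm{ASE}(h)=\frac1n\sum_{i=1}^n[\widehat\gamma_k(U_i;h)-\gamma_k(U_i)]^2 .$$

The selector $\widehat h_{\rm GCV}$ minimizes
$$\mathrm{GCV}(h)=\frac{n^{-1}\sum_i\{[X_i-\widehat m(U_i)]^k-\widehat\gamma_k(U_i;h)\}^2}{[1-n^{-1}\sum_i w_i^h(U_i)]^2}. \tag{2.2}$$

For $V$-fold cross-validation, fix $V\ge2$ and split the indices, independently of the data, into folds $I_1,\dots,I_V$ whose sizes differ by at most one. A superscript $(v)$ means that both stages of (2.1) are computed without $I_v$. For a score $S(u,x,y,z)$, put
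$$\mathrm{CV}_S(h)=\frac1n\sum_{v=1}^V\sum_{i\in I_v}S\big(U_i,X_i,\widehat m^{(v)}(U_i),\widehat\gamma_k^{(v)}(U_i;h)\big). \tag{2.3}$$
Let $\widehat h_S$ be its minimizer multiplied by $(1-1/V)^{1/5}$, the usual adjustment for the training sample size. For the squared error score $S=[(x-y)^k-z]^2$ we write $\widehat h_{\rm CV}$.

## §3. Asymptotic Properties

Write $\mu_2=\int t^2K(t)\,\mathrm dt$, $\nu_0=\int K^2(t)\,\mathrm dt$ and $K_s=K(\cdot/s)/s$. Convolution with $K_0$ is the identity. Define the functions
$$a=k\gamma_{k-1},\qquad c=\gamma_{k+1},\qquad \omega=\gamma_{2k}-\gamma_k^2,\qquad \omega^*=\omega-2ac+a^2\sigma^2 .$$
Thus $\omega$ and $\omega^*$ are the conditional variances of $\epsilon^k$ and $\epsilon^k-a\epsilon$. With integrals over $[0,1]$ in $\mathrm du$, put
$$\Omega=\int\omega,\qquad \Gamma=\int ac,\qquad A=\int a^2\sigma^2,\qquad \Omega^*=\int\omega^*=\Omega-2\Gamma+A .$$
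We use the following conditions.

(C1) $U$ has a continuous positive density $f$ on $[0,1]$.

(C2) $\sup_u\mathsf E(|\epsilon|^p|U=u)<\infty$ for every $p$, and $\gamma_2,\dots,\gamma_{2k}$ are Lipschitz.

(C3) $m$ and $\gamma_k$ are twice continuously differentiable on $[0,1]$.

(C4) $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$.

(C5) For a fixed $\tau\in(0,1/5)$, the possibly data dependent $h_1$ lies in $H_1=[n^{-3/5+\tau},n^{-1/5-\tau}]$ with probability tending to one. All minimizations in $h$ are over $H_2=[n^{-1+\tau},n^{-\tau}]$.

(C6) $\Omega>0$ and $\Omega^*>0$.

The interval $H_1$ is the undersmoothing range of Fang and Yu with polynomial margins. It covers their choice of $h_1$, a plug-in bandwidth times $n^{-1/5}$, whenever the plug-in bandwidth has its usual order $n^{-1/5}$. Condition (C2) asks for more moments than they do.

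Finally, set $B=\frac14\mu_2^2\int(\gamma_k'')^2f$, $\ r_n(h)=Bh^4+(nh)^{-1}+n^{-4/5}$, and
$$Q(s)=\Omega\nu_0-2\Gamma\int K\,(K*K_s)+A\int(K*K_s)^2,\qquad s\ge0 .$$

**Theorem 3.1** Under (C1)–(C5), uniformly in $h\in H_2$,
$$\mathrm{ASE}(h)=Bh^4+\frac{Q(h_1/h)}{nh}+o_p(r_n(h)). \tag{3.1}$$
In particular, $\min_h\mathrm{ASE}(h)=O_p(n^{-4/5})$. If the bandwidths are nonrandom, $h\asymp n^{-1/5}$ and $0<u<1$, then
$$\mathsf{Var}(\widehat\gamma_k(u;h)|U_1,\dots,U_n)=\frac{\nu_0\,\omega^*(u)}{nhf(u)}+o_p[(nh)^{-1}]. \tag{3.2}$$

**Remark 1** Theorem 3.1 of Fang and Yu (2011) has $\omega$ in place of $\omega^*$. For normal errors and $k=3$ these are $15\sigma^6$ and $6\sigma^6$. The second moment bound that follows their (A.5) omits the covariances between the terms $\psi_{ij}$ and $\psi_{i'j}$, which do not vanish. The quantity $\omega^*$ is the classical asymptotic variance of a sample central moment (Cramér (1946)).

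## §4. Bandwidth Selection

We say that a selector $\widehat h$ *collapses* if, with probability tending to one, both $\widehat h/h_1$ and $nh_1\mathrm{ASE}(\widehat h)$ lie in a fixed compact subinterval of $(0,\infty)$. Its error then exceeds $\min_h\mathrm{ASE}(h)$ by a factor of order at least $n^{-1/5}/h_1$. This factor is $n^{1/5}$ when $h_1\asymp n^{-2/5}$.

The behaviour of the two standard selectors is governed by
$$\rho_{\rm GCV}=1+\frac{2K(0)(2\Gamma-A)}{\nu_0\Omega^*},\qquad \rho_{\rm CV}=1+\frac{2K(0)(\Gamma-A)}{\nu_0\Omega^*}. \tag{4.1}$$

**Theorem 4.1** Assume (C1)–(C6). Let $(\widehat h,\rho)$ be $(\widehat h_{\rm CV},\rho_{\rm CV})$ or $(\widehat h_{\rm GCV},\rho_{\rm GCV})$. In the second case, assume also that $\int\omega f=\int\omega$.

(i) If $\rho<0$, then $\widehat h$ collapses.

(ii) If $\rho>0$, $B>0$ and $K(t)=\frac34(1-t^2)_+$, then, in probability,
$$n^{1/5}\widehat h\to\Big(\frac{\rho\,\nu_0\Omega^*}{4B}\Big)^{1/5},\qquad \frac{\mathrm{ASE}(\widehat h)}{\min_h\mathrm{ASE}(h)}\to\frac{\rho+4}{5\rho^{1/5}}. \tag{4.2}$$

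The last limit equals one only when $\rho=1$. This always holds for $k=2$, since then $a=0$. We do not treat the boundary case $\rho=0$.

**Remark 2** The extra condition for GCV holds if $U$ is uniform or $\omega$ is constant. It removes the familiar effect of heteroscedasticity on GCV (Andrews (1991)), which is present even when $m$ is known. The constant $\rho_{\rm GCV}$ has the form known for serially correlated errors (Chu and Marron (1991)), with $\Omega^*$ as the long run variance. Here the first stage creates the correlation.

Holding out data does not remove the problem. Given the training sample, the $k$-th power of a validation residual has mean close to $\gamma_k-a(\widehat m-m)$. The criterion therefore rewards estimates that follow the error of $\widehat m$.

For $k=3$, put $\kappa=\int\sigma^2\gamma_4/\int\sigma^6$ and $\zeta=\Omega/\int\sigma^6$. The number $\kappa$ is the conditional kurtosis averaged with weight $\sigma^6$.

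**Corollary 4.1** Under the assumptions of Theorem 4.1, let $k=3$ and $K(t)=\frac34(1-t^2)_+$. Then
$$\rho_{\rm CV}=\frac{2\zeta+3\kappa-27}{2(\zeta-6\kappa+9)},\qquad \rho_{\rm GCV}=\frac{2\zeta+18\kappa-27}{2(\zeta-6\kappa+9)}. \tag{4.3}$$
Put $\kappa^*=3$ for $\widehat h_{\rm CV}$ and $\kappa^*=(3\sqrt{15}-9)/2\approx1.309$ for $\widehat h_{\rm GCV}$. If $\kappa>\kappa^*$ and $B>0$, the selector attains the rate $n^{-4/5}$. For every $\kappa\in(1,\kappa^*)$, it collapses in some model with this $\kappa$, a uniform design, bounded errors and $B>0$.

By (4.3), $\rho_{\rm CV}=1$ exactly when $\kappa=3$, and $\rho_{\rm GCV}=1$ exactly when $\kappa=3/2$.

One might hope to avoid the collapse by changing the score in (2.3). Let $\mathcal Z=\mathbb R$ for odd $k$ and $\mathcal Z=(0,\infty)$ for even $k$. We call a fixed score $S$ *regular* if it has two properties.

- For each $x$, it is twice continuously differentiable in $(u,y,z)\in[0,1]\times\mathbb R\times\mathcal Z$.
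- For each $u$, and each finitely supported law of $X$ with mean $y$ and $k$-th central moment $z_0\in\mathcal Z$, the function $z\mapsto\mathsf ES(u,X,y,z)$ has zero first derivative and positive second derivative at $z_0$.

**Theorem 4.2** Let $k\ge3$ and let $S$ be regular. Assume (C1), (C4) and (C5), and let $m$ be twice continuously differentiable. There is a bounded error $\epsilon$, independent of $U$ and satisfying (C6), for which $\widehat h_S$ collapses. If $k$ is odd, the uniform law on $[-M,M]$ has this property for every sufficiently large $M$.

One additional curve is enough, whatever the order $k$. For $i\in I_v$, let $e_i=X_i-\widehat m^{(v)}(U_i)$, and put $\widehat a^{(v)}=k\widehat\gamma^{(v)}_{k-1}(\cdot\,;h_1)$. Define
$$\mathrm{OCV}(h)=\frac1n\sum_{v=1}^V\sum_{i\in I_v}\big[e_i^k-\widehat a^{(v)}(U_i)e_i-\widehat\gamma_k^{(v)}(U_i;h)\big]^2. \tag{4.4}$$
This is the standard orthogonalization of a loss (see Foster and Syrgkanis (2023)). It leaves the estimator (2.1) unchanged and needs no further bandwidth. Let $\widehat h_{\rm OCV}$ be the minimizer of (4.4) multiplied by $(1-1/V)^{1/5}$.

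**Theorem 4.3** Under (C1)–(C6), if $B>0$, then $\mathrm{ASE}(\widehat h_{\rm OCV})/\min_h\mathrm{ASE}(h)\to1$ in probability.

## §5. Examples

In this section $U$ is uniform, $K$ is the Epanechnikov kernel, $m$ is smooth and (C5) holds.

(1) *Binary responses.* Let $k=3$ and $X\in\{0,1\}$. The conditional kurtosis is $\kappa(u)=[m(1-m)]^{-1}-3$, and $\omega=\sigma^6\kappa(u)^2$. The numerators in (4.3) are averages of their pointwise versions, so they are negative if $\kappa(u)<\kappa^*$ for all $u$. Hence $\widehat h_{\rm CV}$ collapses whenever $0.22\le m\le0.78$, and $\widehat h_{\rm GCV}$ collapses whenever $0.37\le m\le0.63$. For instance, $m(u)=0.4+0.2u^2$ meets all the model conditions of Fang and Yu, and GCV with $h_1\asymp n^{-2/5}$ has error of exact order $n^{-3/5}$.

(2) *Uniform errors.* Let $\epsilon$ be uniform on $[-1,1]$ and independent of $U$, and let $k$ be odd. Then $\Omega=1/(2k+1)$, $\Gamma=1/(k+2)$ and $A=1/3$. The signs of $\rho_{\rm CV}$ and $\rho_{\rm GCV}$ are those of $2\Omega+\Gamma-3A$ and $2\Omega+6\Gamma-3A$. So $\widehat h_{\rm CV}$ collapses for every odd $k\ge3$, and $\widehat h_{\rm GCV}$ for every odd $k\ge7$.

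(3) *Skewed errors.* Let $k=3$ and $\epsilon=(1+U)\xi$, where $\xi$ is standardized and independent of $U$. Table 1 is computed from (4.2) and (4.3).

Table 1 Limit of $\mathrm{ASE}(\widehat h)/\min_h\mathrm{ASE}(h)$

| Law of $\xi$ before standardizing | $\kappa$ | $\zeta$ | GCV | CV | OCV |
|---|---|---|---|---|---|
| Exponential | 9 | 261 | 1.015 | 1.003 | 1 |
| Bernoulli(0.2) | 13/4 | $\kappa^2$ | 25.4 | 3.52 | 1 |
| Bernoulli(0.3) | 37/21 | $\kappa^2$ | 1.17 | $\infty$ | 1 |
| Bernoulli(0.4) | 7/6 | $\kappa^2$ | $\infty$ | $\infty$ | 1 |

Fang and Yu simulated exponential and normal errors. Both have $\rho_{\rm GCV}>0$, so their study lay outside the region of Theorem 4.1(i).

## Appendix

Write $g=\gamma_k$, $s=h_1/h$, $r=r_n(h)$ and $\delta=(nh_1)^{-1/2}$. An observation index on a function denotes its value at that design point, as in $a_i=a(U_i)$. All estimates are uniform in $(h_1,h)\in H_1\times H_2$, so they cover a data dependent $h_1$. By (C5),
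$$h_1^2\le\delta,\quad h_1^2+\delta^2\le2n^{-\tau}r^{1/2},\quad (r/n)^{1/2}+(n^2h)^{-1/2}\le2n^{-\tau/2}r,\quad r=O(n^{-\tau}). \tag{A.1}$$

Let $(I,T)$ be either a fold and its complement, or the full index set taken twice. All fits use the observations in $T$. Put
$$d(u)=\widehat m(u)-m(u),\qquad D(u)=\widehat\gamma_k(u;h)-g(u),\qquad Z_l=(\epsilon_l-d_l)^k,\qquad v_{lj}=w_j^{h_1}(U_l).$$

**The design.** Divide $[0,1]$ into $\lceil n^{1-\tau/2}\rceil$ equal cells. By Chernoff's inequality, with probability tending to one, the count of every fold in every cell is within a factor $1\pm n^{-\tau/8}$ of its expectation. We condition on such a design from now on. Expectations and the norms $\|\cdot\|_p$ refer to the errors.

For $b\in H_2$, the cells have length $o(b)$. With $t_l=(U_l-u)/b$, it follows that for $j=0,1,2$,
$$M_j:=\frac1{|T|b}\sum_{l\in T}t_l^jK(t_l)=f(u)\int_{-u/b}^{(1-u)/b}t^jK(t)\,\mathrm dt+o(1).$$
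The range of integration contains $[0,1]$ or $[-1,0]$, so $M_0M_2-M_1^2$ is bounded away from zero. Since
$$w_l^b(u)=\frac{K(t_l)(M_2-M_1t_l)}{|T|b\,(M_0M_2-M_1^2)},$$
we have
$$|w_l^b(u)|\le\frac{C}{nb}\mathbf 1(|U_l-u|\le b),\qquad w_l^b(u)=\frac{K_b(U_l-u)}{|T|f(u)}[1+o(1)]\quad(b\le u\le1-b). \tag{A.2}$$
The weights reproduce linear functions. Hence $\mathsf Ed(u)=O(h_1^2)$. Likewise, $\sum_lw_l^h(u)g_l-g(u)$ is $O(h^2)$, equals $\frac12\mu_2h^2g''(u)+o(h^2)$ on $[h,1-h]$, and vanishes if $B=0$.

Let $N_{ij}=\mathbf 1(i=j)+\delta^2\mathbf 1(|U_i-U_j|\le2h_1)$. This symmetric matrix has bounded row sums, and so bounded operator norm. For a function $\Phi$ of the errors, $\Phi^{[j]}$ is its value when $\epsilon_j$ is replaced by an independent copy. A centered random vector $Y$ is called *local* if $\|Y_i-Y_i^{[j]}\|_p\le C_pN_{ij}$ for all $i,j,p$.

The first lemma is a version of the inequalities of Whittle (1960), proved by the coupling method of Wu (2005). Here $|x|$ is the Euclidean norm and $\|R\|_F$ the Frobenius norm.

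**Lemma A.1** For local $Y,Y'$, a nonrandom vector $x$, a nonrandom matrix $R$ and $p\ge2$,
$$\|x^\top Y\|_p\le C_p|x|,\qquad \|Y^\top RY'-\mathsf E\,Y^\top RY'\|_p\le C_p\|R\|_F .$$
Moreover, $\|d(u)\|_p\le C_p\delta$, and the vectors $(d_i-\mathsf Ed_i)$ and $(Z_l-\mathsf EZ_l)$ are local.

**Proof** For martingale differences $\xi_j$ and $p\ge2$, the inequalities of Burkholder (1973) and Minkowski give $\|\sum\xi_j\|_p^2\le C_p\sum\|\xi_j\|_p^2$. Taking $\xi_j=\mathsf E(\Phi-\Phi^{[j]}|\epsilon_1,\dots,\epsilon_j)$, we get
$$\|\Phi-\mathsf E\Phi\|_p^2\le C_p\sum_j\|\Phi-\Phi^{[j]}\|_p^2 .$$
For $\Phi=x^\top Y$, the $j$-th norm is at most $C_p\sum_iN_{ij}|x_i|$. This gives the first bound.

For $\Phi=Y^\top RY'$,
$$\Phi-\Phi^{[j]}=(Y-Y^{[j]})^\top RY'+(Y^{[j]})^\top R(Y'-Y'^{[j]}).$$
By Hölder's inequality and the first bound, its norm is at most $C_p\sum_iN_{ij}(|R_{i\cdot}|+|R_{\cdot i}|)$. This gives the second bound.

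The vector of errors is local, so (A.1) and (A.2) give $\|d(u)\|_p\le C_p\delta$. Replacing $\epsilon_j$ changes $d_i$ by $v_{ij}$ times the change in $\epsilon_j$, with $v_{ij}=0$ for $j\notin T$. The locality claims follow from (A.2), Hölder's inequality and $|x^k-y^k|\le k|x-y|(|x|+|y|)^{k-1}$. □

**Lemma A.2** For $l,j\in T$,
$$\begin{aligned}
\mathsf EZ_l&=g_l+O(h_1^2+\delta^2),\\
\mathsf{Cov}(Z_l,\epsilon_j)&=c_l\mathbf 1(l=j)-a_lv_{lj}\sigma_j^2+O(\delta N_{lj}),\\
\mathsf{Cov}(Z_l,Z_j)&=\omega_l\mathbf 1(l=j)-a_lv_{lj}c_j-a_jv_{jl}c_l+a_la_j\sum_qv_{lq}v_{jq}\sigma_q^2+O(\delta N_{lj}).
\end{aligned}$$

**Proof** Random remainders are measured in $L^2$. We have
$$Z_l=\epsilon_l^k-k\epsilon_l^{k-1}d_l+O(\delta^2),\qquad k\,\mathsf E(\epsilon_l^{k-1}d_l)=a_l\mathsf Ed_l+kv_{ll}g_l .$$
This proves the first line. For $l=j$, the other two follow from $Z_l=\epsilon_l^k+O(\delta)$. For $|U_l-U_j|>2h_1$, the covariances vanish by independence, and so do the displayed main terms.

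In the remaining case, $N_{lj}=\delta^2$. Put $y_l=v_{ll}\epsilon_l+v_{lj}\epsilon_j$, $\bar d_l=d_l-y_l$ and $\bar Z_l=(\epsilon_l-\bar d_l)^k$. Define $y_j,\bar d_j,\bar Z_j$ symmetrically. Then $y_l=O(\delta^2)$ and
$$Z_l=\bar Z_l-k\epsilon_l^{k-1}y_l+O(\delta^3),\qquad \bar Z_l=\epsilon_l^k+O(\delta).$$
Since $\bar Z_l$ is independent of $\epsilon_j$, the second line follows. Also,
$$\mathsf{Cov}(k\epsilon_l^{k-1}y_l,\bar Z_j)=\mathsf{Cov}(k\epsilon_l^{k-1}y_l,\epsilon_j^k)+O(\delta^3)=a_lv_{lj}c_j+O(\delta^3).$$
Given the errors other than $\epsilon_l$ and $\epsilon_j$, the variables $\bar Z_l$ and $\bar Z_j$ are independent. The conditional mean of $\bar Z_l$ is $g_l-a_l\bar d_l+O(\delta^2)$, and similarly for $j$. Therefore
$$\mathsf{Cov}(\bar Z_l,\bar Z_j)=a_la_j\mathsf{Cov}(\bar d_l,\bar d_j)+O(\delta^3)=a_la_j\sum_qv_{lq}v_{jq}\sigma_q^2+O(\delta^3).$$
Adding the terms proves the third line. □

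**Uniformity.** Write $\Phi\prec\phi$ if $\sup_{H_1\times H_2}|\Phi|/\phi=O_p(n^\eta)$ for every $\eta>0$. The weights are Lipschitz in the bandwidth with constant $n^C$. On the event $\max_i|\epsilon_i|\le n$, whose probability tends to one, the same is true of the statistics below and of their centerings. Our bounds $\phi$ are at least $n^{-C}$ and have the same Lipschitz property. Markov's inequality and a union bound over a grid of polynomial size therefore show that $\|\Phi\|_p\le C_p\phi$ for all $p$ implies $\Phi\prec\phi$. This also applies to a maximum of $n$ such statistics.

For a continuous function $\varphi$, let $B_\varphi$ and $Q_\varphi$ be $B$ and $Q$ with $\mathrm du$ replaced by $\varphi(u)\,\mathrm du$. Put
$$P_1(s)=(K*K_s)(0),\qquad P_2(s)=(K*K_s*K_s)(0).$$

**Lemma A.3** We have $\max_i|d_i|\prec\delta$, $\ \|D_i\|_p\le C_pr^{1/2}$, $\ \max_i|D_i|\prec r^{1/2}$, and
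$$\frac1{|I|}\sum_{i\in I}\varphi_iD_i^2=B_\varphi h^4+\frac{Q_\varphi(s)}{|T|h}+o_p(r), \tag{A.3}$$
$$\frac1{|I|}\sum_{i\in I}\varphi_id_iD_i=\frac1{|T|h}\int\varphi\,[cP_1(s)-a\sigma^2P_2(s)]\,\mathrm du+o_p(r). \tag{A.4}$$
If $T$ is the full index set, then also
$$\frac1n\sum_i(Z_i-g_i)D_i=\frac{\Omega K(0)-2\Gamma P_1(s)+AP_2(s)}{nh}+o_p(r). \tag{A.5}$$

**Proof** We first compute the expectations. Call $u$ interior if its distance from $\{0,1\}$ is at least $2(h+h_1)$. All but a fraction $o(1)$ of the design points are interior. By Lemma A.2 and (A.1), $\mathsf Ed_i$ and $\mathsf EZ_i-g_i$ are $o(r^{1/2})$. Also $\mathsf ED(u)=O(r^{1/2})$, and at interior points
$$\mathsf ED(u)=\tfrac12\mu_2h^2g''(u)+o(r^{1/2}).$$

Insert Lemma A.2 into
$$\begin{aligned}
\mathsf{Var}\,D(u)&=\sum_{l,j}w_l^h(u)w_j^h(u)\mathsf{Cov}(Z_l,Z_j),\\
\mathsf{Cov}(d(u),D(u))&=\sum_{l,j}w_l^h(u)w_j^{h_1}(u)\mathsf{Cov}(Z_l,\epsilon_j),\\
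\mathsf{Cov}(Z_i,D_i)&=\sum_lw_l^h(U_i)\mathsf{Cov}(Z_l,Z_i).
\end{aligned}$$
Each resulting sum is $O((nh)^{-1})$, even if every weight of bandwidth $b$ is replaced by its envelope $C(nb)^{-1}\mathbf 1(|\cdot|\le2b)$. To see this, bound the factor $w_l^h$ by $C/(nh)$ and sum out the other factors one at a time, starting with the index $l$. In the same way, the remainders $O(\delta N_{lj})$ contribute $o((nh)^{-1})$.

Now let $u$ be interior. All design points in these sums are within $o(1)$ of $u$, so the continuous coefficients and $f$ may be evaluated at $u$. Using the approximation in (A.2), or moving a point within its cell, changes a weight by $o(1)$ times its envelope. The sums thus become convolution integrals, with total error $o((nh)^{-1})$:
$$\begin{aligned}
|T|hf\,\mathsf{Var}\,D(u)&=\omega\nu_0-2ac\int K(K*K_s)+a^2\sigma^2\int(K*K_s)^2+o(1),\\
|T|hf\,\mathsf{Cov}(d(u),D(u))&=cP_1(s)-a\sigma^2P_2(s)+o(1),\\
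nhf\,\mathsf{Cov}(Z_i,D_i)&=\omega K(0)-2acP_1(s)+a^2\sigma^2P_2(s)+o(1).
\end{aligned} \tag{A.6}$$
Here all functions are evaluated at $u$, and $u=U_i$ in the last line. Averaging over $i\in I$ shows that the left sides of (A.3)–(A.5) have the stated expectations up to $o(r)$.

It remains to bound the fluctuations. The matrix $W=(w_l^h(U_i))$ has bounded absolute row and column sums, so its operator norm is bounded. Also $\|W\|_F\le Ch^{-1/2}$. Since $D=\mathsf ED+W(Z-\mathsf EZ)$, Lemma A.1 gives $\|D_i\|_p\le C_pr^{1/2}$, and the two maximal bounds follow.

Each average in (A.3)–(A.5) is a constant, plus linear forms in local vectors, plus a bilinear form in local vectors. The coefficient vectors have norm $O((r/n)^{1/2})$, and the matrix has Frobenius norm $O((n^2h)^{-1/2})$. By Lemma A.1 and (A.1), each centered average is $\prec n^{-\tau/2}r$. □

**Proof of Theorem 3.1** Formula (3.1) is (A.3) with $\varphi=1$. Since $Q$ is bounded, taking $h=n^{-1/5}$ bounds the minimum. Formula (3.2) is the first line of (A.6) with $s\to0$. □

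We next expand the criteria. The symbol "const" denotes a random quantity that does not depend on $h$. For $\theta=1,2$, put
$$F_\theta(s)=Q(s)+2\theta\,\Gamma P_1(s)-2AP_2(s).$$
Then $F_1(0)=\nu_0\Omega^*\rho_{\rm CV}$ and $F_2(0)=\nu_0\Omega^*\rho_{\rm GCV}$. Let $n'=n(1-1/V)$.

**Lemma A.4** (a) If $\int\omega f=\Omega$, then
$$\mathrm{GCV}(h)=\text{const}+Bh^4+F_2(s)/(nh)+o_p(r).$$

(b) Suppose that on the set $\{|y-m(u)|\le\frac12,\ |z-g(u)|\le\frac12\}$,
$$\partial_zS=2\alpha(u,y,z)[z-(x-y)^k]+2\lambda(u,y,z)(x-y) \tag{A.7}$$
with Lipschitz $\alpha$ and $\lambda$. Write $\alpha(u),\lambda(u)$ for their values at $(u,m(u),g(u))$. Then
$$\mathrm{CV}_S(h)=\text{const}+B_\alpha h^4+F_S(s)/(n'h)+o_p(r),$$
where
$$F_S(s)=Q_\alpha(s)+2\int(\alpha a-\lambda)[cP_1(s)-a\sigma^2P_2(s)]\,\mathrm du .$$
For squared error, $\alpha=1$, $\lambda=0$ and $F_S=F_1$.

(c) $\mathrm{OCV}(h)=\text{const}+Bh^4+Q(s)/(n'h)+o_p(r)$.

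**Proof** (a) The numerator of (2.2) is
$$R_0+\mathrm{ASE}(h)-\frac2n\sum_i(Z_i-g_i)D_i,\qquad R_0=\frac1n\sum_i(Z_i-g_i)^2 .$$
Since $\max_i|d_i|=o_p(1)$, the law of large numbers gives $R_0=\int\omega f+o_p(1)$. By (A.2), the reciprocal of the denominator is $1+[2K(0)+o(1)]/(nh)$. Multiply, and use (A.3) and (A.5). The terms $\pm2\Omega K(0)/(nh)$ cancel, which leaves the stated formula.

(b) Fix a fold $I$. With probability tending to one, $|d_i|,|D_i|\le\frac12$ for all $i$ and all bandwidths. This event depends only on the training errors, and we work on it. Up to a term free of $h$, the $i$-th score is
$$\Delta_i=\int_0^{D_i}\partial_zS(U_i,X_i,m_i+d_i,g_i+t)\,\mathrm dt .$$
Let $\mathsf E'$ denote expectation given the training errors. Under it, the $\Delta_i$, $i\in I$, are independent with $L^p$ norms at most $C_p|D_i|$. The martingale inequality in Lemma A.1 gives
$$|I|^{-1}\sum_{i\in I}(\Delta_i-\mathsf E'\Delta_i)\prec(r/n)^{1/2},$$
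which is $o_p(r)$ by (A.1).

We have $\mathsf E'(\epsilon_i-d_i)^k=g_i-a_id_i+O(d_i^2)$ and $\mathsf E'(\epsilon_i-d_i)=-d_i$. So (A.7) yields
$$\mathsf E'\Delta_i=\alpha_iD_i^2+2(\alpha_ia_i-\lambda_i)d_iD_i+O(d_i^2|D_i|+|D_i|^3). \tag{A.8}$$
The remainder is $\prec\delta^2r^{1/2}+r^{3/2}=O(n^{-\tau/2}r)$. Apply (A.3) and (A.4), and average over the folds.

(c) Now (A.7) holds with $\alpha=1$ and $\lambda_i=\widehat a(U_i)$, a function of the training errors. The function $a$ is Lipschitz, and $k\,\mathsf E(\epsilon_l-d_l)^{k-1}=a_l+O(\delta)$. Together with Lemma A.1 for the power $k-1$, this gives $\max_i|\widehat a(U_i)-a_i|\prec\delta+h_1$. In particular the $\lambda_i$ are bounded with probability tending to one, and the argument in (b) applies up to (A.8). The middle term of (A.8) is $\prec(\delta+h_1)\delta r^{1/2}=O(n^{-\tau}r)$. Now use (A.3). □

The functions $Q$, $P_1$ and $P_2$ are continuous on $[0,\infty)$. As $s\to\infty$, we have $P_1,P_2\to0$ and $Q\to\nu_0\Omega$, because $K*K_s\le K(0)/s$. Furthermore,
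$$Q(s)=\int_0^1\!\!\int\mathsf E\Big(\big[K(t)(\epsilon^k-g)-(K*K_s)(t)\,a\epsilon\big]^2\,\Big|\,U=u\Big)\,\mathrm dt\,\mathrm du .$$
If $Q(s)=0$, the bracket vanishes almost everywhere, and integrating it over $t$ gives $\Omega^*=0$. Hence (C6) implies
$$\inf_{s\ge0}Q(s)>0. \tag{A.9}$$

**Lemma A.5** Assume (C1)–(C6). Let $\widetilde h$ minimize a criterion of the form
$$\text{const}+B'h^4+F(s)/(nh)+o_p(r).$$
Here $B'$ and $B$ are both positive or both zero, and $F$ is continuous on $[0,\infty)$ with a finite positive limit at infinity.

(a) If $F(0)<0$, every fixed positive multiple of $\widetilde h$ collapses.

(b) If $\inf F>0$ and $B>0$, then $n^{1/5}\widetilde h\to[F(0)/(4B')]^{1/5}$ in probability.

**Proof** (a) Remove the constant and multiply by $nh_1$. Since $n^{1/5}h_1\to0$, the criterion becomes
$$nh_1B'h^4[1+o_p(1)]+s[F(s)+o_p(1)]+o_p(1).$$
Choose $s_0>0$ with $F(s_0)<0$. At $h=h_1/s_0$, this expression tends to $s_0F(s_0)$, because $nh_1^5\to0$. With probability tending to one, its first term is nonnegative for all $h$. Then $\widetilde s=h_1/\widetilde h$ satisfies
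$$\widetilde s\,[F(\widetilde s)+o_p(1)]\le s_0F(s_0)/2<0 .$$
Since $F$ is bounded, $\widetilde s$ is bounded away from zero. Since $F$ has a positive limit, $\widetilde s$ is bounded above. The claim about the error follows from (3.1) and (A.9).

(b) Here the criterion is $\text{const}+[B'h^4+F(s)/(nh)][1+o_p(1)]$. Comparison with $h=n^{-1/5}$ confines $x=n^{1/5}\widetilde h$ to a compact subinterval of $(0,\infty)$, with probability tending to one. On that range $s\to0$. After removing the constant and multiplying by $n^{4/5}$, the criterion converges uniformly to $B'x^4+F(0)/x$, which has the stated unique minimizer. □

The last lemma rules out a negative value of $F_\theta$ at an intermediate bandwidth ratio. It is what makes the thresholds exact.

**Lemma A.6** Assume (C6) and let $K(t)=\frac34(1-t^2)_+$. For $\theta=1,2$, if $F_\theta(0)>0$, then $\inf_sF_\theta(s)>0$.

**Proof** Put $\bar K=K*K$, $J=K-\bar K$ and $L=2K-\bar K$. By symmetry of the kernel,
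$$F_\theta(s)=\Omega\nu_0+2\Gamma\,[(\theta K-\bar K)*K_s](0)-A\,(L*K_s*K_s)(0). \tag{A.10}$$
Each $K*K_s$ is a mixture of centered trapezoidal densities, so it is nonincreasing on $[0,\infty)$. In particular, $P_1\ge P_2\ge0$ and $(L*K_s)(0)\ge0$.

On $[0,2]$ we have $\bar K(t)=\frac3{160}(32-40t^2+20t^3-t^5)$. Thus
$$J(t)=\tfrac3{20}-\tfrac38t^3+\tfrac3{160}t^5\quad(0\le t\le1),\qquad J(t)=L(t)=-\bar K(t)\quad(t\ge1).$$
Both $J$ and $L=J+K$ decrease on $[0,1]$, and both are nonpositive and nondecreasing on $[1,\infty)$. So both are largest at zero.

Let $G(t)=\int_0^tJ$. It is concave on $[0,1]$ and decreases to zero on $[1,\infty)$. Hence $G\ge0$, and $G(t)/t$ is nonincreasing. For $s>0$, it follows that $G(t/s)-tG(1/s)$ and $-L'(t)$ are both nonnegative for $t<1$ and both nonpositive for $t>1$. Integration by parts now gives
$$\begin{aligned}
(L*K_s)(0)-(L*K_s*K_s)(0)&=2\int_0^\infty L(st)J(t)\,\mathrm dt=-2\int_0^\infty L'(t)G(t/s)\,\mathrm dt\\
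&\ge-2G(1/s)\int_0^\infty tL'(t)\,\mathrm dt=G(1/s)\ge0,
\end{aligned} \tag{A.11}$$
where we used $\int_0^\infty L=\frac12$.

For $\theta=2$, (A.10) and (A.11) give
$$F_2(s)\ge\Omega\nu_0+(2\Gamma-A)(L*K_s)(0).$$
Since $0\le(L*K_s)(0)\le L(0)$, this is at least $\min\{\Omega\nu_0,F_2(0)\}$.

For $\theta=1$ and $\Gamma\ge A$, we have $F_1\ge Q$, and (A.9) applies. For $\theta=1$ and $\Gamma<A$, (A.10) and (A.11) give $F_1(s)\ge\int\psi(st)K(t)\,\mathrm dt$, where
$$\psi=\Omega\nu_0+(2\Gamma-A)J-AK .$$
We have $0\le J(0)-J\le K(0)-K$ and $2\Gamma-A\le A$. Hence $\psi\ge\psi(0)=F_1(0)$. □

**Proof of Theorem 4.1** By Lemma A.4, Lemma A.5 applies with $B'=B$. We take $F=F_2$ for GCV and $F=F_1/(1-1/V)$ for CV. Part (i) is Lemma A.5(a).

In part (ii), Lemmas A.6 and A.5(b) give the first limit. For CV, the adjustment of the bandwidth cancels the factor $1-1/V$. By (3.1) and (A.9), Lemma A.5(b) also applies to $\mathrm{ASE}$. With $x_0=[\nu_0\Omega^*/(4B)]^{1/5}$, we obtain
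$$n^{4/5}\min_h\mathrm{ASE}(h)\to5Bx_0^4,\qquad n^{4/5}\mathrm{ASE}(\widehat h)\to Bx_0^4(\rho^{4/5}+4\rho^{-1/5}).$$
Their ratio is the second limit. □

**Proof of Corollary 4.1** Substitute $\nu_0=3/5$, $K(0)=3/4$, $\Gamma=3\kappa\int\sigma^6$ and $A=9\int\sigma^6$ into (4.1) to get (4.3). The Cauchy–Schwarz inequality gives $\Gamma^2\le\Omega A$, that is, $\zeta\ge\kappa^2$. The two values of $\kappa^*$ are the positive roots of $2\kappa^2+3\kappa-27$ and $2\kappa^2+18\kappa-27$. So $\kappa>\kappa^*$ implies $\rho>0$.

For $1<\kappa<\kappa^*$, take $U$ uniform and $\epsilon=(1+U)\xi$, where $\xi$ is an independent standardized two-point variable with kurtosis $\kappa$. Then $(\mathsf E\xi^3)^2=\kappa-1>0$, so $B>0$. Also $\xi^3-\mathsf E\xi^3=\kappa\xi$, so $\zeta=\kappa^2$. Hence (C6) holds and $\rho<0$. □

**Proof of Theorem 4.2** We first show that a regular score has the form (A.7). This step is Osband's principle (see Fissler and Ziegel (2016)), and we include the argument.

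Fix $(u,y,z)$ with $z\in\mathcal Z$. Put $\Psi(x)=(x-y,\ z-(x-y)^k)$ and $\chi(x)=\partial_zS(u,x,y,z)$. Every nonzero linear combination of the components of $\Psi$ takes both signs. So the origin is interior to the convex hull of $\Psi(\mathbb R)$.

Let $\pi$ be a finitely supported signed measure with $\int\Psi\,\mathrm d\pi=0$. There is a finitely supported law $P$ with $\int\Psi\,\mathrm dP=0$ that charges every atom of $\pi$. For small $t>0$, the measure $P+t\pi$ is positive. Applying regularity to $P$ and to the normalization of $P+t\pi$ gives $\int\chi\,\mathrm d\pi=0$. Therefore $\chi$ is a linear combination of the components of $\Psi$, which is (A.7).

Locally, $\alpha$ and $\lambda$ can be found by solving (A.7) at two fixed values of $x$, so they are continuously differentiable. Differentiating (A.7) in $z$ and integrating against $P$ gives $2\alpha=\int\partial_z^2S\,\mathrm dP>0$.

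Now take $\epsilon$ independent of $U$, with $\mathsf E\epsilon^k=0$ for odd $k$ and $\mathsf E\epsilon^k=1$ for even $k$. The numbers $\bar\alpha=\int\alpha(u)\,\mathrm du>0$ and $\bar\lambda=\int\lambda(u)\,\mathrm du$ are the same for all such laws. Also $F_S(s)\to\nu_0\bar\alpha\omega$ as $s\to\infty$. By Lemmas A.4(b) and A.5(a), it suffices to find a bounded law that satisfies (C6) and
$$F_S(0)=\bar\alpha\nu_0\omega^*+2K(0)(\bar\alpha a-\bar\lambda)(c-a\sigma^2)<0. \tag{A.12}$$

For odd $k$, take the uniform law on $[-M,M]$. It satisfies (C6), and
$$\omega=\frac{M^{2k}}{2k+1},\qquad a=M^{k-1},\qquad c=\frac{M^{k+1}}{k+2},\qquad \sigma^2=\frac{M^2}3 .$$
Since $\nu_0\le K(0)$ and $\omega^*+2a(c-a\sigma^2)=\omega-a^2\sigma^2$,
$$F_S(0)\le K(0)\bar\alpha\Big(\frac1{2k+1}-\frac13\Big)M^{2k}+O(M^{k+1}).$$
This is negative for large $M$.

For even $k\ge4$, take the centered law with atoms $\sigma e^t$ and $-\sigma e^{-t}$. Its variance is $\sigma^2$. Choose $\sigma$ so that $\mathsf E\epsilon^k=1$, and note that $\sigma\to1$ as $t\to0$. We have $\epsilon^k-1=\beta\epsilon$, and
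$$\beta=\sigma^{k-1}\frac{\sinh kt}{\cosh t}\sim kt,\qquad a=k\sigma^{k-1}\frac{\sinh(k-2)t}{\cosh t}\sim k(k-2)t .$$
Moreover $c=\beta\sigma^2$, $\omega=\beta^2\sigma^2$ and $\omega^*=(\beta-a)^2\sigma^2$. So (C6) holds for small $t\ne0$. If $\bar\lambda\ne0$, then
$$F_S(0)\sim2K(0)k(k-3)\bar\lambda\,t,$$
which is negative for one sign of $t$. If $\bar\lambda=0$, then
$$F_S(0)\sim\bar\alpha k^2(k-3)\,[\nu_0(k-3)-2K(0)(k-2)]\,t^2<0 .$$
In both cases (A.12) holds for a suitable small $t$. □

**Proof of Theorem 4.3** Lemma A.4(c), (A.9) and Lemma A.5(b) give $n^{1/5}\widehat h_{\rm OCV}\to x_0$ in probability. The last step in the proof of Theorem 4.1 then applies with $\rho=1$. □
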